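# Label-free Domain Adaptation by Causal Mechanism Transfer: A Complete Graphical Criterion for Generic Structural Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal mechanism transfer assumes that domains share their structural equations and differ in the laws of the independent noise variables. It was proposed for targets with a few labeled examples. We determine when the labels can be dropped altogether. We consider acyclic models of $[0,1]$-valued variables whose equations are smooth and are increasing diffeomorphisms in the noise. Every noise law may change to any density continuous on $(0,1)$, and other variables besides the label may be hidden in the target.

For every graph and Baire-generic known equations, we prove that the unlabeled target distribution always determines the joint law of features and label if and only if the label has an observed descendant and does not lie upstream of a *bottleneck*. A bottleneck is a node through which all its ancestors must pass to reach the observed variables. When the criterion fails, two targets with identical feature laws can have labels near $0$ and near $1$. We also characterize the target causal effects that the unlabeled distribution determines. When the criterion holds, and the causal order and regularity bounds are known, one fully observed source with positive noise densities gives a consistent learning method. We do not obtain a convergence rate.

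## 1 Introduction

Domain adaptation (DA) needs a *transfer assumption* (TA) that says what the domains have in common. Teshima, Sato and Sugiyama (2020) proposed that they share the mechanism which turns independent noise into data. All the noise laws may change, so the label marginal and both conditionals between features and label may change nonparametrically. Their method inverts the mechanism at each target example and recombines the recovered noise coordinates.

Inversion requires every coordinate of the example. It is impossible when the label is missing, and also when a confounder is hidden, a case they left open. It is then unclear whether the TA constrains the label at all. Even for $X_1\leftarrow Y\to X_2$, the law of $Y$ and both channels through which it is seen are unknown in the target.

We show that generic structural equations determine a definite part of the hidden target system, and that this part can be read off the graph.

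**Our contributions.** The results concern Baire-generic equations in the smooth monotone model of Section 2.

1. For every acyclic graph and every observed set, we characterize exactly when two targets have the same observed law. This gives a necessary and sufficient condition for identification without labels (Theorem 1).
2. We give a necessary and sufficient condition for a target interventional distribution to be identified. Treatments, outcomes and confounders may all be hidden in the target (Theorem 2).
3. Given the causal order and regularity bounds, we construct a consistent learner from one fully observed source and unlabeled target data (Theorem 3).

## 2 Problem Setup

**Notation.** Let $\Gamma$ be a directed acyclic graph on $V=\{1,\dots,D\}$, numbered in a causal order. We write $\mathrm{pa}(v)$ for the parents of $v$. Paths may have length zero, so the set $\mathrm{An}(A)$ of ancestors of $A$ contains $A$. A *proper* ancestor of $v$ is one other than $v$. Let $\Omega=[0,1]^V$. Let $\mathcal Q$ be the set of product probability measures $q=\bigotimes_vq_v$ on $\Omega$ whose marginals have densities continuous on $(0,1)$. These densities may vanish or be unbounded.

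**Basic setup: Label-free domain adapting regression.** In the source we observe all of $Z=(Z_v)_{v\in V}$. In the target we observe only $X=Z_O$, for a nonempty $O\subset V$. The label is $Y=Z_y$ with $y\notin O$. Given a hypothesis class $\mathcal G$ and a loss $\ell$, we seek $g\in\mathcal G$ with small target risk $R(g)=\mathbb E\,\ell(g,X,Y)$.

**Key assumption.** Every domain follows the same equations

$$Z_v=f_v(Z_{\mathrm{pa}(v)},S_v),\qquad S\sim q,$$

with its own $q\in\mathcal Q$. The mechanism $f=(f_v)$ belongs to the space $\mathcal M$ defined by

$$f_v\in C^\infty([0,1]^{\mathrm{pa}(v)}\times[0,1]),\qquad f_v(h,0)=0,\quad f_v(h,1)=1,\quad \partial_sf_v>0 .$$

With the $C^\infty$ topology, $\mathcal M$ is open in a closed affine subspace of a Fréchet space, so it is a Baire space. A property is *generic* if it holds on a residual set, that is, one containing a countable intersection of dense open sets.

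We write $P[f,q]$ for the law of $Z$, and abbreviate $P=P[f,q]$ and $P'=P[f,q']$. The marginal on $A$ is $P_A$. The law under the intervention $Z_I=x$ is $P^x$.

**Definition 1 (Bottlenecks and core).** A node $w\in\mathrm{An}(O)$ is a *bottleneck* if every directed path from a proper ancestor of $w$ to $O$ contains $w$. The *core* is

$$H=\mathrm{An}(O)\setminus\{\text{proper ancestors of bottlenecks}\}.$$

Roots in $\mathrm{An}(O)$ are trivially bottlenecks. The core can be computed with $O(D)$ graph searches.

**Example: Two observed features.** The label is in the core for $X_1\leftarrow Y\to X_2$, for $X_1\to Y\to X_2$, and for $Y\to X_1\leftarrow X_2$. This remains so when the edges are replaced by arbitrarily long chains of hidden variables. The label is outside the core for $Y\to X_1\to X_2$ and for $X_1\to Y\leftarrow X_2$.

## 3 Proposed Method: Label-free Mechanism Transfer

Since individual target examples cannot be inverted, we fit the noise laws by minimum distance. The method uses the causal order and a constant $M$. It does not need the graph.

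### 3.1 Step 1: Form the candidate models

Let $\Theta_M$ be the set of triples $(\tilde f,\tilde q^{\rm S},\tilde q)$ with the following properties.

- Each $\tilde f_v:[0,1]^{v-1}\times[0,1]\to[0,1]$ is $M$-Lipschitz. In its last argument, it fixes $0$ and $1$ and has slope at least $1/M$.
- Both $\tilde q^{\rm S}$ and $\tilde q$ are product measures with $M$-Lipschitz marginal densities.
- The marginal densities of $\tilde q^{\rm S}$ are at least $1/M$.

### 3.2 Step 2: Match the source and the unlabeled target

Let $\hat P^{\rm S}$ and $\hat P_O$ be the empirical laws of i.i.d. source and target samples. With $W_1$ the Wasserstein distance, choose $(\hat f,\hat q^{\rm S},\hat q)\in\Theta_M$ to minimize

$$W_1\big(P[\tilde f,\tilde q^{\rm S}],\hat P^{\rm S}\big)+W_1\big(P[\tilde f,\tilde q]_O,\hat P_O\big).$$

### 3.3 Step 3: Train on the synthesized target

Return a minimizer $\hat g\in\mathcal G$ of the risk under $P[\hat f,\hat q]$. We assume that one exists.

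## 4 Theoretical Insights

### 4.1 Complete identification criterion: Known mechanism

**Theorem 1 (The observed law determines exactly the core).** For every $\Gamma$ there is a residual set $\mathcal M^*\subset\mathcal M$ such that the following hold for every $f\in\mathcal M^*$ and every nonempty $O\subset V$.

**(a)** For all $q,q'\in\mathcal Q$, the following are equivalent:

1. $P_O=P'_O$.
2. $P_H=P'_H$.
3. $q_v=q'_v$ for every non-bottleneck $v\in H$, and $P_w=P'_w$ for every bottleneck $w\in H$.

**(b)** For every $y\notin H$ and $\epsilon>0$, there are $q,q'\in\mathcal Q$ with $P_O=P'_O$ such that $Z_y\le\epsilon$ almost surely under $P$ and $Z_y\ge1-\epsilon$ almost surely under $P'$.

The set $\mathcal M^*$ does not depend on the noise laws. An adversary may choose both $q$ and $q'$ after seeing $f$.

**Corollary 1 (Only the label is missing).** Let $f\in\mathcal M^*$ and $O=V\setminus\{y\}$. The law of $X$ determines the law of $(X,Y)$ throughout $\mathcal Q$ if and only if $y$ has a child and its Markov blanket has at least two nodes.

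*Proof.* We have $y\in\mathrm{An}(O)$ exactly when $y$ has a child. All proper ancestors of a bottleneck are hidden. Hence $y$ is a proper ancestor of a bottleneck $w$ exactly when $y$ is a root, $w$ is its only child, and $w$ has no other parent. ∎

The proof of Theorem 1 is in Appendix A. It starts from a count. At frequency $N$, the noise laws have $O(N)$ degrees of freedom. If a certain kernel has infinite rank, perturbing one equation moves an arbitrarily large multiple of $N$ observed quantities, and the noise laws cannot compensate. This count shows only that the kernel has finite rank. The main step is to propagate finite rank through the hidden variables, one edge at a time, until two paths meet. There, finite rank forces the kernel to vanish.

### 4.2 Complete criterion for causal effects: Known mechanism

**Theorem 2 (Identification of target interventions).** Let $f\in\mathcal M^*$, and let $T,I\subset V$ be disjoint. The following are equivalent.

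1. For all $q,q'\in\mathcal Q$, the equality $P_O=P'_O$ implies $P^x_T=P'^x_T$ for every $x\in[0,1]^I$.
2. $T\subset H$, and no bottleneck has both a proper ancestor in $I$ and a directed path to $T$ that avoids $I$.

For example, suppose that an observed treatment affects an observed outcome, and that a common parent is hidden in the target. The target causal effect is then identified, although all three noise laws have changed. The proof is in Appendix B.

### 4.3 Excess risk bound: Estimated mechanism

**Theorem 3 (Consistency with one source and no target labels).** Let $f\in\mathcal M^*$ and $y\in H$. Suppose that the true triple $(f,q^{\rm S},q)$ belongs to $\Theta_M$, and that $\ell(g,\cdot)$ is $L_\ell$-Lipschitz for every $g\in\mathcal G$. There is a bounded nondecreasing function $\varpi$, depending only on $f$, $O$ and $M$, with $\varpi(t)\to0$ as $t\to0$, such that

$$R(\hat g)-\inf_{g\in\mathcal G}R(g)\le 2L_\ell\,\varpi\Big(2W_1(\hat P^{\rm S},P[f,q^{\rm S}])+2W_1(\hat P_O,P_O)\Big).$$

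In particular, the excess risk tends to zero in probability as both sample sizes grow, uniformly over the admissible noise laws.

The proof is in Appendix C.

## 5 Related Work and Discussion

### 5.1 Existing transfer assumptions

**(1) Shared mechanisms.** Teshima et al. (2020) allow general invertible mixings of $\mathbb R^D$. They use labeled target data and identify the mixing from at least $2D+1$ sources, following Hyvärinen et al. (2019). We study their principal example, structural equation models. Chen and Bühlmann (2021) analyze unlabeled targets under linear equations, mainly with mean shifts of the noise. Ha and Chen (2025) treat linear models with a few target labels.

**(2) Invariant or low-dimensional conditionals.** Magliacane et al. (2018) select features with an invariant conditional. Zhang et al. (2013) allow location-scale changes. Ng et al. (2025) identify the target law for a categorical label, with an unknown latent representation, when the relevant conditionals change through finitely many parameters. Tsai et al. (2024) let a hidden confounder's law change while other conditionals stay fixed. In Theorem 1, every conditional changes through its own unknown function.

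### 5.2 Causality and identification of latent distributions

Schölkopf et al. (2012) argued that unlabeled data help anticausal prediction and do not help causal prediction. Theorem 1 gives the exact boundary under mechanism transfer. An observed effect of the label is necessary, and bottlenecks are the only further obstruction. Transportability theory (Pearl and Bareinboim, 2014) permits arbitrary changes at marked nodes. Here every node would be marked, so Theorem 2 uses information that selection diagrams do not express.

The closest classical result is the lemma of Kotlarski (1967). For independent summands with nonvanishing characteristic functions, the law of $(Y+S_1,Y+S_2)$ determines all three laws up to location. Rao (1971) treated more linear forms, and Evdokimov and White (2012) weakened the nonvanishing condition. Theorem 1 is a generic nonlinear counterpart for every acyclic graph. It does not imply those results.

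Hu and Schennach (2008) identify unknown measurement kernels from three measurements under injectivity assumptions. Andrews (2017) shows that completeness, a form of injectivity, is generic. Injectivity of a fixed kernel is insufficient here, because the kernels depend on the competing noise laws.

Several proof ideas are borrowed. Counting parameters against generic measurements goes back to the embedding theorems of Whitney and Takens (see Sauer et al., 1991). Comparing function classes by their size at a given resolution follows Vitushkin and Kolmogorov. Sullivant et al. (2010) related treks to covariance ranks in Gaussian models. Step 4 of Appendix A.4 is an elementary Gårding-type inequality. Appendix C recovers monotone equations from conditional quantiles, as in Matzkin (2003).

### 5.3 Plausibility of the assumptions

**Genericity.** Some exception is necessary, since equations may ignore their parents. Our notion is topological. We neither certify a given $f$ nor claim probability one under a prior on mechanisms.

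**Variables and noise.** Variables are scalar, and the equations are smooth up to the boundary of the cube. The counterexamples behind the necessity statements may have densities that are unbounded near an endpoint. Necessity is therefore proved for $\mathcal Q$, and we do not assert it for the Lipschitz class of Theorem 3.

**Knowledge of the mechanism.** Variables hidden in the target must be observed in the source, or have their equations supplied otherwise. We make no claim about the computational cost of Step 2.

## 6 Conclusion

For generic smooth monotone structural equations, the unlabeled target distribution determines the law of the core, even when every noise law shifts. No variable outside the core has an identifiable law. Rates of convergence and a measure-theoretic form of genericity remain open.

## Appendix A: Details and Proofs of Theorem 1

### A.1 Notation

**Interventions.** Let $f^I$ be obtained from $f$ by replacing $f_v(h,s)$ with $s$ for $v\in I$. The law $P^x$ is generated by $f^I$ with point masses at $x$ as the noise laws on $I$. Let $\bar f_v(h,\cdot)$ be the inverse of $f_v(h,\cdot)$. The conditional density

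$$k_v(h,t)=q_v(\bar f_v(h,t))\,\partial_t\bar f_v(h,t)$$

is continuous on $[0,1]^{\mathrm{pa}(v)}\times(0,1)$. We define $k'_v$ from $q'_v$ in the same way.

**Weights.** For each open interval of $\mathbb R$ with rational endpoints, fix a nonnegative smooth function that is positive exactly on that interval. Let $\mathcal A_A$ be the countable unital $\mathbb Q$-algebra generated by the coordinates $z_v$, $v\in A$, and by these functions of them. It is dense in the continuous functions of $z_A$. A signed measure on $[0,1]^A$ vanishes on a relatively open set if it annihilates every member of $\mathcal A_A$ supported there.

**Rank.** The *rank across $(A,B)$* of a finite signed measure $\sigma$ on $\Omega$ is the rank of the bilinear form

$$(\varphi,\psi)\mapsto\int\varphi(z_A)\psi(z_B)\,d\sigma$$

on continuous functions. The sets $A$ and $B$ may overlap. Finite rank is preserved by taking sums, by multiplying $\sigma$ by a continuous function of $z_A$, and by shrinking $A$.

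**Treks.** A *trek* between $u$ and $w$ is a path $u\leftarrow\cdots\leftarrow\tau\to\cdots\to w$ with distinct nodes. Its *top* is $\tau$. Either side, or both, may have length zero.

**Regular mechanisms.** Take $I\subset V$, $u\notin I$, $w\in V$, $\omega\in\mathcal A_V$ and $c\in\{0,1\}$. Take product probability measures $\mu,\mu'$ whose $u$-th marginals have densities continuous on $(0,1)$, and define $k_u,k'_u$ from these densities. Let $Q,Q'$ be the laws that $f^I$ generates from $\mu,\mu'$. Let $Q^t,Q'^t$ be the laws when also $Z_u$ is set to $t$. Changing variables from $s_u$ to $t$ gives

$$\sigma:=\omega\,(Q-cQ')=\int_0^1\sigma_t\,dt,\qquad \sigma_t:=\omega\,\big(k_u(\cdot,t)Q^t-c\,k'_u(\cdot,t)Q'^t\big).\tag{1}$$

The map $t\mapsto\sigma_t$ is weakly continuous on $(0,1)$. We call $f$ *regular* if, for all these choices,

$$\sigma\text{ has finite rank across }(u,w)\ \Longrightarrow\ \sigma_t\text{ has finite rank across }(\mathrm{pa}(u),w)\text{ for a.e. }t .$$

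### A.2 Main lemmas and proof of the theorem

**Lemma 1 (Rank transfer).** The regular mechanisms form a residual subset of $\mathcal M$.

**Lemma 2 (Vanishing along a trek).** Let $f$ be regular, $q,q'\in\mathcal Q$, $x\in[0,1]^I$, $\omega\in\mathcal A_V$ and $c\in\{0,1\}$. Let $u,w$ be joined by a trek that avoids $I$. Assume that $c=0$, or that $q_v=q'_v$ at every non-top node of the trek. If $\sigma=\omega(P^x-cP'^x)$ has finite rank across $(u,w)$, then $\sigma(\Omega)=0$. If in addition $u$ is not the top, the $\mathrm{pa}(u)$-marginal of $\sigma$ is zero.

**Lemma 3 (Noise laws along a trek).** Let $f$ be regular, $q,q'\in\mathcal Q$, and let $u,w$ be joined by a trek. If $P-P'$ has finite rank across $(u,w)$, then $q_v=q'_v$ at every non-top node of the trek.

**Lemma 4 (One node can mask its ancestors).** For $f$ in a dense open subset of $\mathcal M$, every non-root $w$ and every $\epsilon>0$, there are $q,q'\in\mathcal Q$ such that:

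- $q$ and $q'$ agree outside $\mathrm{An}(w)$, and $q_w\ne q'_w$;
- for each proper ancestor $v$ of $w$, $q_v$ is supported in $[0,\epsilon]$ and $q'_v$ in $[1-\epsilon,1]$;
- $Z_w$ is uniform under both $P$ and $P'$.

**Lemma 5 (Structure of the core).**

1. $O\subset H$.
2. If $v\in H$ is not a bottleneck, then $\mathrm{pa}(v)\subset H$.
3. Distinct bottlenecks in $H$ have disjoint sets of ancestors.
4. For any bottleneck $w$, the vector $Z_O$ is a function of $Z_w$ and the noises outside $\mathrm{An}(w)$.

*Proof of Lemma 5.* Item 1 follows by considering paths of length zero.

For item 2, suppose that a parent $p$ of $v$ is a proper ancestor of a bottleneck $w$. A path $p\to v\to\cdots\to O$ contains $w$. So $v$ equals $w$ or is a proper ancestor of it, and both are excluded.

For item 3, neither of two bottlenecks $w,w'\in H$ is an ancestor of the other. A path from a common ancestor through $w'$ to $O$ would therefore avoid $w$, which is impossible.

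For item 4, substitute the equations recursively from $O$, stopping at $w$. Every other node reached has a path to $O$ avoiding $w$, so it lies outside $\mathrm{An}(w)$. ∎

*Proof of Theorem 1.* Let $\mathcal M^*$ be the intersection of the sets in Lemmas 1 and 4. Part (a) uses only regularity.

**(a), 1 ⇒ 2.** Choose a maximal $W\supset O$ with $P_W=P'_W$, and suppose that $y\in H\setminus W$. On a directed path from $y$ to $O$, let $j$ be the first node in $W$. Then $\mathrm{pa}(j)\not\subset W$.

Since $y\in H$, the node $j$ is not a bottleneck. So some proper ancestor $a$ of $j$ has a directed path to some $o\in O$ that avoids $j$. Fix a directed path from $a$ to $j$, and let $\tau$ be the last node of the path to $o$ that lies on it. This gives a trek between $j$ and $o$ with top $\tau\neq j$.

For every $\omega\in\mathcal A_W$, the measure $\omega(P-P')$ has rank zero across $(j,o)$. Taking $\omega=1$, Lemma 3 shows that the noise laws agree at the non-top nodes. Lemma 2 then gives

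$$\int\omega(z_W)\,\beta(z_{\mathrm{pa}(j)})\,d(P-P')=0$$

for all $\omega\in\mathcal A_W$ and continuous $\beta$. By the Stone–Weierstrass theorem, $P$ and $P'$ agree on $W\cup\mathrm{pa}(j)$. This contradicts maximality.

**(a), 2 ⇒ 3.** For a non-bottleneck $v\in H$, the noise $S_v=\bar f_v(Z_{\mathrm{pa}(v)},Z_v)$ is a function of $Z_H$ by Lemma 5. The claim about bottlenecks is immediate.

**(a), 3 ⇒ 1.** By Lemma 5, $Z_H$ is a function of the variables $Z_w$ at bottlenecks of $H$ and the noises $S_v$ at its other nodes. These are mutually independent, and $O\subset H$.

**(b).** Uniformly in $h$, $f_y(h,s)$ tends to $0$ as $s\to0$ and to $1$ as $s\to1$. It therefore suffices to concentrate $q_y$ near $0$ and $q'_y$ near $1$. If $y\notin\mathrm{An}(O)$, changing $q_y$ does not affect $P_O$. Otherwise $y$ is a proper ancestor of a bottleneck $w$. The pair from Lemma 4 then satisfies $P_O=P'_O$ by item 4 of Lemma 5. ∎

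### A.3 Proofs of the trek lemmas

*Proof of Lemma 2.* We use induction on the number of edges, simultaneously for all $I$, $x$ and $\omega$.

If $u=w$, the $u$-marginal of $\sigma$ has no atoms, because $u\notin I$. If it were nonzero, its support would be infinite. Test functions on disjoint intervals would then give nonsingular diagonal matrices of every size. So this marginal is zero.

If $u\ne w$, we may assume that $u$ is not the top, since the first conclusion is symmetric in $u$ and $w$. Let $u_1$ be the parent of $u$ on the trek. By regularity and the hypothesis on the noise laws, for almost every $t$ the measure

$$\sigma_t=k_u(\cdot,t)\,\nu_t,\qquad \nu_t:=\omega\,(P^{x,t}-cP'^{x,t}),$$

has finite rank across $(\mathrm{pa}(u),w)$.

Fix such a $t$, and let $\beta\in\mathcal A_{\mathrm{pa}(u)}$ be supported in the open set $\{k_u(\cdot,t)>0\}$. Multiplying by the continuous function $\beta/k_u(\cdot,t)$ shows that $\beta\nu_t$ has finite rank across $(u_1,w)$. The shorter trek avoids $I\cup\{u\}$, so the induction hypothesis with weight $\beta\omega$ gives $\int\beta\,d\nu_t=0$.

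Thus the $\mathrm{pa}(u)$-marginal of $\nu_t$ vanishes on $\{k_u(\cdot,t)>0\}$, and that of $\sigma_t$ is zero. Integrating over $t$ proves both conclusions. ∎

*Proof of Lemma 3.* We again use induction on the number of edges. With no edges there is nothing to prove. Otherwise, by acyclicity, we can name the endpoints so that $u$ is not the top and $w$ is not a descendant of $u$. Let $u_1$ be the parent of $u$ on the trek.

Setting $Z_u$ does not affect $Z_{\mathrm{pa}(u)}$ or $Z_w$. By regularity,

$$\rho_t:=k_u(\cdot,t)P-k'_u(\cdot,t)P'$$

has finite rank across $(\mathrm{pa}(u),w)$ for every $t$ in a dense set $E\subset(0,1)$.

Suppose that $q_u\neq q'_u$, and take $h_0$ in the support of $P_{\mathrm{pa}(u)}$. The distinct continuous probability densities $k_u(h_0,\cdot)$ and $k'_u(h_0,\cdot)$ are linearly independent. So there are $t_1,t_2\in E$ for which

$$e(h):=k_u(h,t_1)k'_u(h,t_2)-k_u(h,t_2)k'_u(h,t_1)$$

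is nonzero at $h_0$. The measure $eP=k'_u(\cdot,t_2)\rho_{t_1}-k'_u(\cdot,t_1)\rho_{t_2}$ has finite rank across $(\mathrm{pa}(u),w)$.

Choose $\beta\in\mathcal A_{\mathrm{pa}(u)}$ nonnegative, positive at $h_0$, and supported in $\{e\ne0\}$. Then $\beta P$ has finite rank across $(u_1,w)$. Lemma 2 with $c=0$ gives $\int\beta\,dP=0$, contradicting the choice of $h_0$.

Hence $q_u=q'_u$ and $\rho_t=k_u(\cdot,t)(P-P')$. The open sets $\{k_u(\cdot,t)>0\}$, $t\in E$, cover the compact cube of parent values. Some finite sum $\sum_ik_u(\cdot,t_i)$ is therefore everywhere positive. Dividing $\sum_i\rho_{t_i}$ by it shows that $P-P'$ has finite rank across $(u_1,w)$, and the induction hypothesis applies. ∎

### A.4 Proof of rank transfer (Lemma 1)

**Step 1: Countably many closed sets.** A *certificate* consists of:

- $I,u,w,\omega,c$ as in (1);
- integers $r\ge0$, $L>r$ and $\Lambda,b\ge1$;
- disjoint open intervals $J_1,\dots,J_p$ with rational endpoints in $(0,1)$;
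- column vectors $\psi_i\in(\mathcal A_{\{w\}})^L$ and $\beta_i\in(\mathcal A_{\mathrm{pa}(u)})^L$ for $i\le p$.

We require

$$(L-r)\sum_i|J_i|\ge1300\,D\Lambda.\tag{2}$$

There are countably many certificates. Fix one. For $f\in\mathcal M$, let $s\mapsto Z(s)$ be the solution map of $f^I$. For a pair $\pi=(\mu,\mu')$ of arbitrary product probability measures on $\Omega$, put

$$\langle\Phi\rangle_{f,\pi}=\int(\omega\Phi)(Z(s))\,(\mu-c\mu')(ds).$$

Let $\mathcal E$ be the set of $f$ for which some $\pi$ satisfies the following conditions. In the last two, $i\le p$ and $\varphi\in C_c(J_i)$, $\varphi\ge0$, are arbitrary.

- **(C1)** $|\partial Z_u/\partial s_v|\le\Lambda$ on $\Omega$ for every $v$.
- **(C2)** The form $(\varphi_1,\varphi_2)\mapsto\langle\varphi_1(z_u)\varphi_2(z_w)\rangle_{f,\pi}$ has rank at most $r$.
- **(C3)** $\int\varphi(Z_u)\,d(\mu+\mu')\le b\int\varphi$.
- **(C4)** $\big\|\langle\varphi(z_u)\psi_i\beta_i^\top\rangle_{f,\pi}-(\int\varphi)\,\mathrm{Id}\big\|_{\rm op}\le\frac12\int\varphi$.

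Give the pairs $\pi$ the weak topology, in which they form a compact space. Each condition is closed in $(f,\pi)$; for (C2), use the vanishing of minors. Hence $\mathcal E$ is closed.

**Step 2: Every irregular $f$ lies in some $\mathcal E$.** Suppose that $\sigma$ in (1) has finite rank $r$, while $\sigma_t$ has infinite rank on a set of $t$ of measure $m_0>0$. This set is a $G_\delta$ by continuity of minors. Choose $\Lambda$ satisfying (C1), and then $L$ with $(L-r)m_0/4\ge1300D\Lambda$.

At each such $t$ there are continuous vectors $\psi,\beta$ of length $L$ with $\int\psi\beta^\top d\sigma_t=\mathrm{Id}$. After approximation we may take their entries in the required algebras, with

$$\Big\|\int\psi\beta^\top d\sigma_{t'}-\mathrm{Id}\Big\|_{\rm op}\le\tfrac12$$

for all $t'$ in a rational interval around $t$ whose closure lies in $(0,1)$. Finitely many of these intervals cover a compact set of measure at least $3m_0/4$. The Vitali covering lemma gives a disjoint subfamily of total length at least $m_0/4$. Thus (2) and (C4) hold. The densities of $Z_u$ under $\mu$ and $\mu'$ are continuous on $(0,1)$, so (C3) holds for some $b$.

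It remains to show that each $\mathcal E$ has empty interior. Suppose that it contains a $C^m$ ball of $\mathcal M$ around $f$. Fix an integer

$$\gamma>\max\{m+1,(D+7)L\},$$

let $N$ be a large integer, and put $\varepsilon=N^{-\gamma}$. Implied constants below may depend on $f$, $\gamma$ and the certificate. They do not depend on $N$, $\pi$ or the vector $\xi$ introduced next.

**Step 3: Perturb one equation.** Write $J_i=(t_i-\ell_i,t_i+2\ell_i)$. Choose $\chi_i\in C_c^\infty(J_i)$ equal to $1$ on $[t_i,t_i+\ell_i]$. Let $\lambda$ range over the integer multiples of $\uppi/\ell_i$ in $[N,2N]$, where $\uppi=3.14\ldots$. Their number is $N_i=N|J_i|/(3\uppi)+O(1)$. Put

$$\alpha_{i\lambda}(t)=\chi_i(t)\sin\lambda(t-t_i),\qquad \varphi_{i\lambda}(t)=-\lambda^{-1}\chi_i(t)\cos\lambda(t-t_i).$$

For $j=(i,\lambda,l)$ with $l\le L$, define

$$\delta_j(h,t)=\alpha_{i\lambda}(t)\beta_{il}(h),\qquad \Phi_j(z)=\varphi_{i\lambda}(z_u)\psi_{il}(z_w).$$

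For large $N$ there are $d=L\sum_iN_i\le LN$ indices. For $\xi\in[-1,1]^d$, change only the $u$-th equation, to

$$f^\xi_u(h,s)=f_u(h,s)+\varepsilon\sum_j\xi_j\delta_j(h,f_u(h,s)).$$

The change vanishes at $s=0,1$ and has $C^a$ norm $O(N^{a+1-\gamma})$ for each fixed $a$. So for large $N$, every $f^\xi$ lies in $\mathcal E$. Choose a witnessing pair $\pi_\xi$ for each $\xi$.

Let $\tilde Z(s,t)$ be the solution of $f^I$ with $Z_u$ set to $t$. The perturbed solution is $\tilde Z(s,Z^\xi_u(s))$, where

$$Z_u^\xi=Z_u+\varepsilon\sum_j\xi_j\delta_j(Z_{\mathrm{pa}(u)},Z_u)=Z_u+O(\varepsilon N).$$

Define

$$\Xi_{jj'}(s,t)=\partial_t\big[(\omega\Phi_j)(\tilde Z(s,t))\big]\,\delta_{j'}(Z_{\mathrm{pa}(u)}(s),t),$$

$$a_j(\pi)=\langle\Phi_j\rangle_{f,\pi},\qquad B_{jj'}(\pi)=\int\Xi_{jj'}(s,Z_u(s))\,(\mu-c\mu')(ds).$$

The second $t$-derivative of $(\omega\Phi_j)\circ\tilde Z$ is $O(N)$. Taylor's theorem gives

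$$\langle\Phi_j\rangle_{f^\xi,\pi}=a_j(\pi)+\varepsilon(B(\pi)\xi)_j+O(\varepsilon^2N^3).\tag{3}$$

**Step 4: $B(\pi_\xi)$ has a uniformly bounded inverse.** Define $B^\xi$ like $B(\pi_\xi)$, but evaluate $\Xi$ at $t=Z_u^\xi(s)$. Since $\partial_t\Xi=O(N)$, we have $\|B^\xi-B(\pi_\xi)\|_{\rm op}=O(\varepsilon N^3)\to0$.

For $\zeta\in\mathbb R^d$, with blocks $\zeta_{i\lambda}\in\mathbb R^L$, put

$$A_i=\sum_\lambda\zeta_{i\lambda}\alpha_{i\lambda},\qquad F_i=\sum_\lambda\zeta_{i\lambda}\varphi_{i\lambda}.$$

The sines are orthogonal on each third of $J_i$, and so are the cosines. Therefore

$$\sum_i\|A_i\|_2^2\ge\tfrac12(\min_i\ell_i)|\zeta|^2,\qquad \|A_i\|_2=O(|\zeta|),\qquad \|F_i\|_2+\|F_i'-A_i\|_2=O(|\zeta|/N).$$

Now expand $\zeta^\top B^\xi\zeta$. Terms involving different intervals vanish. Conditions (C3) and (C4) hold for $(f^\xi,\pi_\xi)$. By (C4), the matrix-valued measure appearing there has a density $M_i$ on $J_i$ with $\|M_i-\mathrm{Id}\|_{\rm op}\le1/2$ almost everywhere. By (C3), the terms in which $\partial_t$ falls on $(\omega\psi_i)\circ\tilde Z$ are $O(\sum_i\|F_i\|_2\|A_i\|_2)$. Hence

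$$\zeta^\top B^\xi\zeta=\sum_i\int F_i'^\top M_iA_i\,dt+O(|\zeta|^2/N)\ge\tfrac12\sum_i\|A_i\|_2^2-O(|\zeta|^2/N).$$

For large $N$ it follows that

$$\|B(\pi_\xi)^{-1}\|_{\rm op}=O(1).\tag{4}$$

**Step 5: $a$ and $B$ depend on few parameters.** Each integrand defining $a$ or $B$ is a sum of boundedly many terms, with bounded coefficients, of the form

$$\vartheta(s)\exp(\mathrm i\kappa Z_u(s)),\qquad|\kappa|\le4N,$$

where $\vartheta$ belongs to a fixed finite list of smooth functions.

Extend $Z_u$ and these functions smoothly beyond $\Omega$. By (C1), the partial derivatives of $Z_u$ are at most $2\Lambda$ in modulus on a neighborhood of $\Omega$ inside $(-1,2)^D$. Cut off each $\vartheta$ within that neighborhood, without changing it on $\Omega$. Expand each term in a Fourier series of period $2\uppi$.

If $n\in\mathbb Z^D$ has $|n_v|=|n|_\infty>16\Lambda N$, the $s_v$-derivative of the phase $\kappa Z_u-n\cdot s$ has modulus at least $|n_v|/2$. Its higher derivatives are $O(|n_v|)$. Repeated integration by parts bounds the $n$-th coefficient by $O(|n|^{-2\gamma-D})$. Each integrand is therefore uniformly within $O(\varepsilon^2)$ of a trigonometric polynomial with bounded coefficients and degree at most $16\Lambda N$ in each variable.

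For a product measure, $\int e^{\mathrm in\cdot s}d\mu=\prod_v\hat\mu_v(n_v)$. Record the real and imaginary parts of $\hat\mu_v(n)$ and $\hat\mu'_v(n)$ for $v\in V$ and $1\le n\le16\Lambda N$. These are $64D\Lambda N$ numbers in $[-1,1]$. If they agree to within $\varepsilon^2$ for two pairs, then the corresponding entries of $a$ and $B$ agree to within $O(\varepsilon^2N^D)$.

**Step 6: Compare volumes.** Fix $\xi$ and $i$. By (C2), the vectors $(\langle\Phi_{i\lambda l}\rangle_{f^\xi,\pi_\xi})_{l\le L}$ span at most $r$ dimensions as $\lambda$ varies. Choose an orthogonal projection $\Pi_i$ on $\mathbb R^L$ of rank $L-r$ that annihilates them. Let $\Pi_\xi$ act as $\Pi_i$ on each block $(i,\lambda)$. By (2), its rank is

$$d'=(L-r)\sum_iN_i\ge137D\Lambda N-O(1).$$

Attach to $\xi$ the numbers recorded for $\pi_\xi$ in Step 5 and the entries of $\Pi_1,\dots,\Pi_p$. In total these are $n_0=64D\Lambda N+pL^2$ numbers in $[-1,1]$. For large $N$,

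$$d'-2n_0\ge N.\tag{5}$$

Partition $[-1,1]$ into at most $3\varepsilon^{-2}$ intervals of length at most $\varepsilon^2$. This divides the vectors $\xi$ into at most $(3\varepsilon^{-2})^{n_0}$ classes.

Let $\xi,\tilde\xi$ be in the same class. Apply the respective projections to (3) and subtract. Both left sides vanish, so Step 5 gives

$$|\Pi_\xi B(\pi_\xi)(\xi-\tilde\xi)|=O(\varepsilon N^{D+4}).$$

By (4), the $d'$ nonzero singular values of $\Pi_\xi B(\pi_\xi)$ are bounded below. For large $N$, the class therefore lies in a rotated box with $d'$ sides of length $\varepsilon N^{D+5}$ and remaining sides of length $2\sqrt d\le N$. Its volume is at most $\varepsilon^{d'}N^{(D+6)d}$.

These boxes cover $[-1,1]^d$. Using (5) and $n_0\le d\le LN$, we obtain

$$2^d\le3^{n_0}\varepsilon^{d'-2n_0}N^{(D+6)d}\le N^{-\gamma N+(D+7)LN}<1,$$

a contradiction. Every $\mathcal E$ is thus closed and nowhere dense, and Step 2 completes the proof. ∎

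### A.5 Proof of masking (Lemma 4)

We first put the noises of the parents of $w$ at $0$, where the required $q_w$ is explicit. We then spread these atoms in infinitely many stages, correcting $q_w$ at each stage.

We use the following standard fact.

**Fact.** Suppose that $F_n\to F$ in $C^1([0,1]^d)$, that $J_n\to J$ in $L^1$, and that $\nabla F\ne0$ almost everywhere. Then $F_\sharp(J\,da)$ is absolutely continuous, and $(F_n)_\sharp(J_n\,da)$ converges to it in total variation.

Indeed, push-forward does not increase total variation. We may therefore take $J_n=J$ and approximate $J$ by a finite sum of continuous functions, each compactly supported in an open box where one partial derivative of $F$ is bounded away from zero. On such a box, use $F_n$ as a coordinate and apply dominated convergence to the resulting densities.

**Step 1: The dense open set.** Fix $w$ and let $m=|\mathrm{pa}(w)|$. The function

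$$\Delta(h,x)=\operatorname{logit}\bar f_w(h,x)-\operatorname{logit}x$$

extends smoothly to $[0,1]^{m+1}$, because $\bar f_w/x$ and $(1-\bar f_w)/(1-x)$ are smooth and positive. Conversely, $\bar f_w=xe^\Delta/(1-x+xe^\Delta)$. Small changes of $\Delta$ and of $f_w$ thus correspond to each other.

We require that $\Delta(\mathbf0,\cdot)\ne\Delta(\mathbf1,\cdot)$ and that, for each parent $v$, the derivatives $\partial_{h_v}^j\Delta$, $1\le j\le m+2$, have no common zero. These conditions are open, and the first is clearly dense. For the second, add $\sum_{j=1}^{m+2}c_jh_v^j$ to $\Delta$. A common zero at $(h,x)$ determines $(c_j)$ smoothly through a triangular system. The bad coefficient vectors lie in a smooth image of $[0,1]^{m+1}$, which is null in $\mathbb R^{m+2}$.

We impose these conditions at every non-root node. They imply that $\partial_{h_v}\Delta$ has finitely many zeros on each line parallel to the $h_v$-axis.

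**Step 2: The operators.** Let $\mathfrak B$ be the Banach space, under the supremum norm, of bounded functions on $(0,1)$ that are uniformly continuous in the metric $|\operatorname{logit}x-\operatorname{logit}x'|$. Put

$$(U_h\zeta)(x)=\zeta(\bar f_w(h,x))\,\partial_x\bar f_w(h,x).$$

The maps $\bar f_w(h,\cdot)$ are uniformly bi-Lipschitz in this metric. So the operators $U_h$ are uniformly bounded, invertible on $\mathfrak B$, and strongly continuous in $h$. They preserve integrals. If $S_w$ has density $\zeta$, then $Z_w$ has density $T\zeta$, where $T=\mathbb E\,U_{Z_{\mathrm{pa}(w)}}$.

Give the proper ancestors that are not parents fixed smooth densities supported in $[0,\epsilon]$. Let $\theta=(3/4)^{1/m}$. At stage $n$, give each parent the noise law

$$\nu_n=\theta^n\delta_0+\sum_{j<n}\theta^j(1-\theta)\rho_j,$$

where $\rho_j$ is a smooth probability density supported in $[\eta_j/2,\eta_j]$. The numbers $\eta_j\le2^{-j}\min\{\epsilon,1/2\}$ are chosen below.

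A parent with zero noise has value zero. The operator at stage $n$ is therefore

$$T_n=(3/4)^nU_{\mathbf0}+K,$$

where $K$ is the contribution of the event that some parent has nonzero noise. In particular $T_0=U_{\mathbf0}$ is invertible, and $\zeta_0:=T_0^{-1}1=\partial_sf_w(\mathbf0,\cdot)$ is bounded away from zero.

**Step 3: Pass to the next stage.** Suppose that $T_n$ is invertible, and write $\zeta_n=T_n^{-1}1$ and $\eta=\eta_n$. Stage $n+1$ redraws each zero noise from $\rho_n$ with probability $1-\theta$. Splitting according to the same event at stage $n$ gives

$$T_{n+1}=(3/4)^nG_\eta U_{\mathbf0}+K_\eta.$$

Here $G_\eta$ is $\frac34\mathrm{Id}$ plus $\frac14$ times an average of operators $U_hU_{\mathbf0}^{-1}$ with $|h|=O(\eta)$.

We have $U_hU_{\mathbf0}^{-1}\zeta=(\zeta\circ\gamma_h)\gamma_h'$, where $\gamma_h=f_w(\mathbf0,\bar f_w(h,\cdot))$. As $h\to\mathbf0$, the map $\gamma_h$ tends uniformly to the identity in the logit metric, and $\gamma'_h\to1$ uniformly. Hence $G_\eta\to\mathrm{Id}$ uniformly on every bounded, uniformly equicontinuous subset of $\mathfrak B$. For small $\eta$ we also have $\|G_\eta-\frac34\mathrm{Id}\|\le\frac12$, so $\|G_\eta^{-1}\|\le4$.

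We claim that, as $\eta\to0$,

$$\|K_\eta-K\|\to0,\qquad\|G_\eta K-K\|\to0.\tag{6}$$

Decompose $K$ according to the nonempty set $A$ of parents with nonzero noise at stage $n$. Let $a$ collect the noises of $A$ and of the non-parent proper ancestors. On this event $a$ has a continuous subprobability density $\varrho$. Let $b$ collect the other parents' noises, and write the parent vector as $h(a,b)$. Let $\kappa_{x,b}$ be the push-forward of $\partial_x\bar f_w(h(a,b),x)\varrho(a)\,da$ under $a\mapsto\Delta(h(a,b),x)$. The corresponding term of $K\zeta$ is

$$x\mapsto\int(\zeta\circ\operatorname{logit}^{-1})(\operatorname{logit}x+t)\,\kappa_{x,0}(dt).$$

The term of $K_\eta\zeta$ is an average of the same expression with $\kappa_{x,b}$, over $|b|_\infty\le\eta$.

Let $v$ be the last node of $A$ in the causal order. At $b=0$, varying $a_v$ changes only the coordinate $h_v$, with positive derivative. Step 1 shows that $\nabla_a\Delta(h(a,0),x)\neq0$ for almost every $a$, for each $x\in[0,1]$. By the Fact, $\kappa_{x,b}$ is continuous in total variation at every point $(x,0)$. Compactness of $[0,1]$ gives the first limit in (6).

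The Fact also shows that $x\mapsto\kappa_{x,0}$ is continuous from $[0,1]$ into $L^1(\mathbb R)$. It is thus uniformly continuous with compact image, and translations act uniformly continuously on that image. So $K$ maps the unit ball of $\mathfrak B$ to a bounded, uniformly equicontinuous set. This gives the second limit.

By (6), $T_{n+1}-G_\eta T_n=K_\eta-G_\eta K\to0$ in norm. For small $\eta$, the operator $T_{n+1}$ is therefore invertible, with $\|T_{n+1}^{-1}\|\le8\|T_n^{-1}\|$. Moreover $T_{n+1}\zeta_n=G_\eta1+o(1)\to1$. Consequently

$$\zeta_{n+1}-\zeta_n=T_{n+1}^{-1}(1-T_{n+1}\zeta_n)\to0\qquad(\eta\to0).$$

**Step 4: Take the limit.** Choose the $\eta_n$ successively so that $\sum_n\|\zeta_{n+1}-\zeta_n\|$ is as small as desired. Then $\zeta_n$ converges to a positive $\zeta\in\mathfrak B$ arbitrarily close to $\partial_sf_w(\mathbf0,\cdot)$.

The laws $\nu_n$ converge in total variation to the density $\sum_j\theta^j(1-\theta)\rho_j$. This sum is locally finite on $(0,1)$, so it is continuous there. The operators $T_n$ converge in norm to the corresponding operator $T$, and $T\zeta=1$. Since $T$ preserves integrals, $\zeta$ is a probability density. Taking $q_w=\zeta$ makes $Z_w$ uniform.

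The same construction at the endpoint $1$ gives $q'$, with $q'_w$ arbitrarily close to $\partial_sf_w(\mathbf1,\cdot)$. By Step 1 this function differs from $\partial_sf_w(\mathbf0,\cdot)$, so we can ensure $q_w\neq q'_w$. Take all noises outside $\mathrm{An}(w)$ uniform. ∎

## Appendix B: Details and Proofs of Theorem 2

**2 ⇒ 1.** Substitute the equations recursively from $T$, stopping at $I$ and at bottlenecks. By Lemma 5, every node reached lies in $H$. A bottleneck reached outside $I$ has a directed path to $T$ avoiding $I$. By assumption it has no ancestor in $I$, so the intervention does not change its value.

Thus $Z_T$ is a function of $x$, of these bottleneck values, and of noises at non-bottleneck nodes of $H$. These random variables are independent, and Theorem 1(a) identifies their laws.

**1 ⇒ 2.** Suppose that $y\in T\setminus H$. The pair in the proof of Theorem 1(b) places $S_y$ near opposite endpoints. The two laws of $Z_y$ then differ under every intervention on $I$, contradicting statement 1.

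Next suppose that a bottleneck $w$ has a proper ancestor in $I$ and a directed path to $T$ avoiding $I$. In particular $w\notin I$. Lemmas 4 and 5 give $q,q'$ with $P_O=P'_O$ and $q_w\ne q'_w$.

Let $\Gamma_I$ be the graph with all edges into $I$ deleted. The mechanism $f^I$ is regular for $\Gamma_I$. Indeed, the defining implication is trivial at a root, and elsewhere it follows from regularity of $f$ and $(f^I)^{I'}=f^{I\cup I'}$.

Replace the noise laws on $I$ by uniform laws. Then $f^I$ generates $\int P^xdx$ and $\int P'^xdx$, which agree on $T\cup I$ by statement 1. Regard $T\cup I$ as the observed set in $\Gamma_I$. The node $w$ is an ancestor of $T$ and has an observed proper ancestor, namely the last node of $I$ on a path from $I$ to $w$. So neither $w$ nor any descendant of $w$ is a bottleneck there, and $w$ is a non-bottleneck node of the new core.

The proof of Theorem 1(a) used only regularity. It therefore gives $q_w=q'_w$, a contradiction. ∎

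## Appendix C: Details and Proofs of Theorem 3

By the Arzelà–Ascoli theorem, $\Theta_M$ is compact under uniform convergence of equations and densities. The generated laws depend continuously on the triple in $W_1$, so the minimum in Step 2 is attained. For triples $(\tilde f,\tilde q^{\rm S},\tilde q)$ and $(f,q^{\rm S},q)$ in $\Theta_M$, put

$$\mathfrak d=W_1(P[\tilde f,\tilde q^{\rm S}],P[f,q^{\rm S}])+W_1(P[\tilde f,\tilde q]_O,P[f,q]_O).$$

Suppose that $\mathfrak d=0$. Let $F_v,\tilde F_v$ be the distribution functions of the source noises. The common source law has full support. Its conditional distribution function of $Z_v$ given the preceding variables has the two continuous versions

$$\tilde F_v\big(\tilde f_v(h,\cdot)^{-1}(t)\big)\qquad\text{and}\qquad F_v\big(\bar f_v(h_{\mathrm{pa}(v)},t)\big).$$

They must agree everywhere. Hence $\tilde f_v(h,s)=f_v(h_{\mathrm{pa}(v)},\gamma_v(s))$, where $\gamma_v=F_v^{-1}\circ\tilde F_v$ is a $C^1$ diffeomorphism of $[0,1]$. It follows that $P[\tilde f,\tilde q]=P[f,q']$, with $q'=\bigotimes_v(\gamma_v)_\sharp\tilde q_v\in\mathcal Q$. Theorem 1(a) gives $P[\tilde f,\tilde q]_H=P[f,q]_H$.

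Keeping $f$ fixed, let $\varpi(t)$ be the supremum of $W_1(P[\tilde f,\tilde q]_H,P[f,q]_H)$ over all such pairs of triples with $\mathfrak d\le t$. This function is bounded and nondecreasing. Compactness and the preceding paragraph show that $\varpi(t)\to0$ as $t\to0$.

Let $e=W_1(\hat P^{\rm S},P[f,q^{\rm S}])+W_1(\hat P_O,P_O)$. The true triple is feasible in Step 2, so the fitted triple has $\mathfrak d\le2e$. Since $O\cup\{y\}\subset H$, the fitted and true risks of every $g\in\mathcal G$ differ by at most $L_\ell\varpi(2e)$. The excess risk of $\hat g$ is at most twice this amount.

Finally, the expected $W_1$ error of an empirical measure tends to zero uniformly over all laws on a fixed cube. This proves the uniform consistency. ∎
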